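# Minimax Rates for Learning a Valid Surrogate from Multiple Randomized Trials

Claude

*Autonomous unpublished manuscript*

**Summary:** The best predictor of a clinical outcome remains a valid surrogate in a new trial if the outcome regression does not change, an assumption that is often doubtful. We determine the cost of dropping it. We observe $K$ trials drawn independently from a population of trials, with $n$ participants per arm and a bounded outcome. The goal is a bounded surrogate with small mean squared bias for the treatment effect in the next trial. Suppose that a convex class of Gaussian complexity $d$ contains a valid surrogate and that the trials satisfy an overlap condition with constant $\kappa$. We construct a surrogate with mean squared bias of order $\kappa/K+d/(Kn)+\sqrt d/(n\sqrt K)$. A rich class therefore calls for more participants, not more trials. An oracle inequality covers the case where no valid surrogate exists. Both bounds are minimax optimal for convex hulls of binary VC classes over an explicit range of parameters. For a fixed nontrivial class containing a valid surrogate and $N$ participants per arm in total, trials of equal size cannot improve on $N^{-2/3}$. Trials of geometrically varying sizes can. Without overlap they attain the ordinary regression rate up to logarithms, which is $1/N$ for a fixed finite library. Under overlap we find the optimal exponent over all sequential enrollment designs for Hölder classes whose smoothness exceeds half the dimension.

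**Keywords:** Many weak instruments; Meta-analysis; Minimax rate; Oracle inequality; Prentice definition; Super-learner; Transportability.

## 1. Introduction

A surrogate endpoint is useful if the treatment effect on it reproduces the clinical effect in a trial that has not yet been run. Price, Gilbert, and van der Laan (2018) defined the optimal surrogate as the best predictor of the outcome among functions that satisfy the Prentice (1989) definition in one trial. They showed that it is a conditional mean, and that it transports to a new trial under an Equal Conditional Means assumption. They regarded this assumption as often implausible, and asked whether a collection of trials could give transportability under weaker conditions.

The obvious approach is to search for a function that reproduces the clinical effects in the completed trials. The obstacle is that trials are few and candidate functions are many. Stijven and Gilbert (2026) set aside direct optimization of trial-level surrogacy for this reason, since it is expected to overfit. We determine how much overfitting is unavoidable, and how it depends on the design.

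In Section 2 we formulate the problem, with no assumption on how the outcome regression varies across trials. In Section 3 we prove an oracle inequality under an overlap condition. Every term that involves the complexity of the candidate class vanishes as the trials grow, even if their number stays fixed. In Section 4 we give lower bounds, which yield a cube-root law for the bias when the trials have equal size. In Section 5 we show that, when a valid surrogate exists, trials of unequal sizes can be polynomially more informative. Section 6 gives the rates for two standard classes, and Section 7 discusses limitations. Proofs are in the Appendices.

### 1.1 Connection to other work on learned surrogates

Our sampling model is that of the meta-analytic framework (Daniels and Hughes, 1997; Buyse et al., 2000). Within it, Stijven and Gilbert (2026) evaluate a fitted conditional mean as a surrogate, and Tripuraneni et al. (2024) optimize linear combinations of proxies. The problem is also a form of two-stage sampled distribution regression, which Szabó et al. (2016) study with kernel methods.

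The closest work is Bibaut, Kallus, and Lal (2024), who treat past experiments as many weak instruments. The split-sample criterion in Section 3 is theirs. Assuming that the class contains a valid surrogate, they bound the mean squared bias over the *observed* experiments by a regularization term plus $\delta_N\delta_n$, where $\delta_N$ and $\delta_n$ are critical radii at the total and per-experiment sample sizes. With the usual radii, this product is of order $d/(n\sqrt K)$ for a $d$-dimensional class and has a worse exponent for Hölder classes. They, and van der Laan, Kallus, and Bibaut (2025), reach a given new experiment through exact or approximate identification conditions.

Our bounds concern a *new* trial, on average over the population of trials, and need no such conditions. The corresponding term is $\sqrt d/(n\sqrt K)$, also for nonparametric classes of finite Gaussian complexity. To our knowledge, the minimax rates and the separation between equal and unequal trial sizes are new. Tools adapted from elsewhere are credited where they are used.

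## 2. Statistical Formulation of Learning a Surrogate from Multiple Trials

Let $X=(W,S)$ collect baseline covariates and intermediate outcomes, and let $Y\in[0,1]$ be the clinical outcome. A trial is a pair $P=(P^0,P^1)$ of distributions of $(X,Y)$, one for each arm, with a common distribution of $W$. Trials $P_1,\dots,P_K$ are drawn independently from an unknown distribution $\Pi$. In each we observe $n$ independent participants per arm. We take $K\ge3$ and $n\ge2$, and put $N=Kn$.

A surrogate is a function $\psi(X)\in[0,1]$. The clinical effect, the surrogate effect and their difference are
$$\theta_P=(P^1-P^0)Y,\qquad \Delta_P(\psi)=(P^1-P^0)\psi,\qquad e_P(\psi)=\theta_P-\Delta_P(\psi).$$
Our criterion is the mean squared bias in a new trial,
$$R(\psi)=\int e_P(\psi)^2\,d\Pi(P).$$

We call $\psi$ *valid* if $R(\psi)=0$. It then satisfies the Prentice definition for mean effects in almost every trial. If $E(Y\mid X)$ is the same in all arms of all trials, as in Theorem 3 of Price et al., then this regression is valid. Existence of a valid surrogate is a weaker requirement. For example, let $Y=\psi(X)+U$, where $U$ is an unmeasured baseline variable that also affects $S$. Then $\psi$ is valid, while the regression generally is not.

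The criterion controls the use of an estimated surrogate $\hat\psi$. In a new trial with $n'$ participants per arm, the difference in sample means of $\hat\psi(X)$ has mean squared error at most $ER(\hat\psi)+1/(2n')$ for $\theta_P$. The probability of a surrogate paradox of size $u$, meaning $\Delta_P(\hat\psi)\ge u$ and $\theta_P\le0$, is at most $ER(\hat\psi)/u^2$.

Let $\Psi$ be a convex class of surrogates and $R^*=\inf_\Psi R$. We assume the usual measurability and separability conditions. The letters $c$ and $C$ denote positive universal constants. We use two conditions.

**Complexity $d$.** We have $d\ge1$ and $E\sup_{\psi\in\Psi}|G_Q(\psi)|\le\sqrt d$ for every probability measure $Q$, where $G_Q$ is the centered Gaussian process with covariance $Q(\psi\psi')$.

Taking convex hulls does not change this quantity. A super-learner library of $M$ fixed functions has $d=2\log(2M)$. By Dudley's entropy bound, the convex hull of a class of VC dimension $V$ has $d\le CV$ (van der Vaart and Wellner, 1996).

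**Overlap $\kappa$.** For some probability measure $\mu$, which need not be known, almost every trial satisfies
$$\Delta_P(\psi-\psi')^2\le\kappa\int(\psi-\psi')^2d\mu\qquad\text{for all }\psi,\psi'\in\Psi .$$

This bounds standardized treatment effects on the markers and does not involve $Y$. It holds with $\kappa=2B$ if the distribution of $X$ in every arm has density at most $B$ with respect to $\mu$.

## 3. Under Overlap, a Rich Class Requires More Participants but Not More Trials

Split each arm of trial $t$ into two groups of size $\lfloor n/2\rfloor$. Let $\hat e_t(\psi)$ and $\hat e_t'(\psi)$ be the two resulting between-arm differences in means of $Y-\psi(X)$. Their product is unbiased for $e_{P_t}(\psi)^2$. For a set $I$ of $k=\lfloor K/3\rfloor$ trials, put
$$U_I(\psi)=\frac1k\sum_{t\in I}\hat e_t(\psi)\hat e'_t(\psi).$$

Choose $\hat\psi_I\in\Psi$ with $U_I(\hat\psi_I)\le\inf_\Psi U_I+\tau$, by any fixed rule that uses only these trials and ignores their order. The analogue of the definition of Price et al. is to choose, among such functions, the one that best predicts $Y$. Our estimator $\bar\psi$ is the average of $\hat\psi_I$ over all $I$. For $\sigma\ge0$, write
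$$\rho(d)=\frac{\kappa}{K}+\frac dN+\frac{\sqrt d}{n\sqrt K}+\sigma\sqrt{\frac\kappa K+\frac dN}.$$

**THEOREM 1:** *Assume complexity $d$, overlap $\kappa$, and $R^*\le\sigma^2$. Then*
$$ER(\bar\psi)\le R^*+C\{\rho(d)+\tau\}.$$

The estimator does not use $\mu$, $\kappa$, $d$ or $\sigma$. If $n\ge\max(d,K)$ and $\tau\le1/K$, its excess risk is at most a constant times
$$(1+\kappa)/K+\sigma\sqrt{(1+\kappa)/K},$$
which is free of $d$. For a given overlap constant, one may therefore search a library whose size is exponential in $n$ without needing more trials.

It suffices to average over $K$ randomly chosen sets $I$. For a finite library, each fit can be obtained by convex optimization. Both facts are shown at the end of Appendix A.

## 4. Conditions Under Which the Rate Cannot Be Improved

Let $\mathcal M(K,n)$ be the minimax value of $ER(\hat\psi)-R^*$ over populations with overlap $\kappa$ and $R^*\le\sigma^2$. The estimator may use all participant-level data and may return any $[0,1]$-valued function.

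Consider $D$ disjoint pairs of points $(x_j,x_j')$, where the two points of a pair have the same baseline covariates. We say that $\Psi$ *shatters* them at scale $\gamma>0$ if there are numbers $c_j$ and, for each $v\in\{-1,1\}^D$, a function $\psi_v\in\Psi$ such that
$$\psi_v(x_j)-\psi_v(x_j')=c_j+\gamma v_j,\qquad j=1,\dots,D.$$
Necessarily $\gamma\le1$ and $|c_j|\le1$.

**THEOREM 2:** *Suppose that $\Psi$ shatters $D$ pairs at scale $\gamma$. Let $\sigma\le1$ and $1/K\le\kappa\le K$, and assume*
$$\max\{\kappa,\sigma\sqrt{\kappa K}\}\le D,\qquad \max\Big\{\frac DN,\frac{\sqrt D}{n\sqrt K}\Big\}\le\min(1,\kappa).\tag{1}$$
*Then $\mathcal M(K,n)\ge c\gamma^4\rho(D)$.*

The first part of (1) holds whenever $D\ge K$, and also when $\sigma=0$ and $\kappa\le D$. The second excludes sample sizes at which Theorem 1 is no better in order than the bound for an arbitrary member of $\Psi$.

The convex hull of any class of binary functions of $S$ with VC dimension $V\ge2$ shatters $\lfloor V/2\rfloor$ pairs at scale one. For every such class, in the range of Theorem 2, we conclude that $\mathcal M(K,n)\asymp\rho(V)$ with universal constants.

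Overlap is essential to this conclusion. Without it, the first construction in Appendix B gives risk at least $c\gamma^2\min(D/K,1)$, however large the trials are.

Call $\Psi$ *nontrivial* if it shatters one pair at some scale. This says only that the difference of two candidates varies with $S$ at some value of $W$.

**COROLLARY 1:** *Fix $\kappa>0$ and a nontrivial class $\Psi$ of finite complexity, and let $\sigma=0$. With constants depending only on $\Psi$ and $\kappa$,*
$$\mathcal M(K,n)\asymp\frac1K+\frac1{n\sqrt K}.$$
*Among equal-size designs with $Kn\le N$, the best rate is $N^{-2/3}$, attained with $K\asymp N^{2/3}$ and $n\asymp N^{1/3}$.*

The root mean squared bias thus decreases as $N^{-1/3}$. This rate is the same for mixtures of two candidates as for an infinite-dimensional class of finite complexity.

## 5. Trials of Unequal Sizes Can Be Polynomially More Informative

A candidate can fail in two ways. It can be badly biased in a few trials, which takes many trials to detect. It can also be slightly biased in most trials, which takes large trials to detect. No single trial size handles both efficiently, so we divide the budget among all scales. This idea is known in property testing as Levin's work investment strategy (Goldreich, 2014).

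Let $N\ge8$ and $\ell=\lceil\log_2N\rceil$. For each $j\ge1$ with $2^j\le N/\ell$, run $K_j=\lfloor N/(\ell2^j)\rfloor$ trials with $n_j=2^j$ participants per arm. This uses at most $N$ participants per arm in total.

Retain $\psi\in\Psi$ if, in every trial, the between-arm difference in means of $Y-\psi(X)$ has absolute value at most
$$a_j=\sqrt{8\log(2N)/n_j},$$
where $n_j$ is the size of that trial. Let $\tilde\psi$ be any retained function, such as the best predictor of $Y$ among them. If none is retained, take any member of $\Psi$. Let $H(\delta)$ be the logarithm of the smallest size of a $\delta$-net of $\Psi$ in the supremum norm.

**THEOREM 3:** *Suppose that $\Psi$ contains a valid surrogate.*

*(a) With no overlap or Gaussian complexity condition,*
$$ER(\tilde\psi)\le C\inf_{\delta>0}\Big\{\delta^2+\frac{\{H(\delta)+\log N\}\log^3N}{N}\Big\}.$$

*(b) Under complexity $d$ and overlap $\kappa$,*
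$$ER(\tilde\psi)\le Cd\log^4N\,\inf_{\delta>0}\Big\{\delta\sqrt{\frac\kappa N}+\frac{1+H(\delta)}N\Big\}.$$

Up to logarithms, (a) is the usual entropy bound for regression with $N$ observations (Yang and Barron, 1999). It holds even though the relation between markers and outcome may be confounded, and may differ in every trial.

The next lower bound applies to every *sequential enrollment design*. At each of at most $N$ steps, such a design enrolls one participant per arm, either in an existing trial or in a fresh draw from $\Pi$. The choice may depend on all earlier data.

**THEOREM 4:** *Suppose that $\Psi$ shatters $D$ pairs at scale $\gamma$, and let $0<\kappa\le\infty$. For every sequential enrollment design and estimator, there is a population with overlap $\kappa$ and a valid surrogate in $\Psi$ such that*
$$ER(\hat\psi)\ge c\min\{\gamma^2,\ \kappa\gamma^2/D,\ D/N\}.$$
*Here $\kappa=\infty$ means that overlap is not imposed.*

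## 6. Application to Super-learner Libraries and Smooth Classes

The convex hull of $M$ functions has $H(\delta)\le M\log(3/\delta)$ for $\delta\le1$. Theorem 3(a) then gives risk at most $CM\log^4N/N$.

Next consider the $[0,1]$-valued functions in the unit Hölder ball of smoothness $\beta$, with $S\in[0,1]^p$. Here $H(\delta)=O(\delta^{-p/\beta})$, and $d$ is finite when $\beta>p/2$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). Adding disjoint bumps to the constant $1/2$ shatters $D$ pairs at scale $\gamma\asymp D^{-\beta/p}$. In Theorem 4 we take $D\asymp N^{p/(2\beta+2p)}$ under overlap and $D\asymp N^{p/(2\beta+p)}$ without it.

For fixed $\kappa$ and a class containing a valid surrogate, this gives the following minimax rates.

| Class | Best equal-size design | Best sequential design, up to logarithms |
|---|---|---|
| Convex hull of a fixed nontrivial finite library | $N^{-2/3}$ | $N^{-1}$ |
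| Hölder ball, $\beta>p/2$ | $N^{-2/3}$ | $N^{-(2\beta+p)/(2\beta+2p)}$ |

In both rows the last column is polynomially smaller, and it is attained by the nonadaptive design of Section 5. Without overlap, the optimal Hölder rate over all sequential enrollment designs is $N^{-2\beta/(2\beta+p)}$ up to logarithms, for every $\beta>0$.

## 7. Discussion

A collection of trials can replace Equal Conditional Means. Under overlap and with large trials, the number of trials needed is governed by $\kappa$, and the complexity of the search is absorbed by the participants. When a valid surrogate exists, varying the trial sizes can change the exponent of the rate.

The guarantees are averages over a population from which both old and new trials are drawn. They do not certify a treatment with an unprecedented mechanism. The constant $\kappa$ may grow as markers are added, and our numerical constants are not intended for a meta-analysis of a handful of trials. The design of Section 5 uses many very small trials, so it is most natural where experiments are cheap to start.

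Three questions remain open. Theorem 3 requires exact validity, and we have not treated its extension to $R^*>0$. Its logarithmic factors are not shown to be necessary. Finally, Theorem 1 is not shown to be sharp when the first part of (1) fails.

## Appendix A. Proof of Theorem 1

Let $\mathcal H$ be the closed span of $\Psi-\Psi$ in $L_2(\mu)$. By convexity, every element of the span is a multiple of some $\psi-\psi'$. Overlap therefore gives $r_P\in\mathcal H$ with
$$\|r_P\|^2\le\kappa,\qquad \Delta_P(\psi-\psi')=\langle r_P,\psi-\psi'\rangle .$$
We write $r_t$ and $e_t$ for the quantities belonging to trial $t$.

### A.1 Sampling error within trials

Condition on $k$ trial distributions. Let $\xi(\psi)\in\mathbb R^k$ be the vector of errors in estimating $e_t(\psi)$ from $m$ participants per arm, and define the seminorm $F(\alpha)=\sup_\psi|\langle\alpha,\xi(\psi)\rangle|$. For bounded $A\subset\mathbb R^k$, put
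$$\operatorname{rad}(A)=\sup_{\alpha\in A}\|\alpha\|,\qquad w(A)=E\sup_{\alpha\in A}|\langle\alpha,\Gamma\rangle|,$$
where $\Gamma$ is standard normal.

**LEMMA 1:** *We have $EF(\alpha)\le C\|\alpha\|\sqrt{d/m}$ and, for $u>0$,*
$$\Pr\{F(\alpha)>C\|\alpha\|(\sqrt d+u)/\sqrt m\}\le e^{-u^2}.\tag{2}$$
*Moreover,*
$$\Big\{E\sup_{\alpha\in A}F(\alpha)^2\Big\}^{1/2}\le C\{w(A)+\sqrt d\operatorname{rad}(A)\}/\sqrt m.\tag{3}$$

*Proof.* Symmetrize with Gaussian multipliers. Given the data, the part involving $\psi$ has the law of $\|\alpha\|\sqrt{2/m}\,G_Q$, where $Q$ gives mass $\alpha_t^2/(2m\|\alpha\|^2)$ to each participant of trial $t$. The part involving $Y$ is normal with variance at most $2\|\alpha\|^2/m$. This bounds the mean. Changing one participant of trial $t$ changes $F(\alpha)$ by at most $2|\alpha_t|/m$, so the bounded differences inequality gives (2).

For (3) we may take $A$ finite. The majorizing measure theorem (Talagrand, 2014, Chapter 2) gives sets $A_i\subset A$ with $|A_i|\le2^{2^i}$ and
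$$\sup_{\alpha\in A}\sum_{i\ge0}2^{i/2}\|\alpha-\alpha^{(i)}\|\le Cw(A),$$
where $\alpha^{(i)}$ is a nearest point of $A_i$. As in Dirksen (2015), we start the chain at a later level, here the $i_0$ with $d\le2^{i_0}<2d$.

Apply (2), with $u2^{i/2}$ in place of $u$, to the points of $A_{i_0}$ for $i=i_0$ and to all links $\alpha^{(i)}-\alpha^{(i-1)}$ for $i>i_0$. For $u\ge2$, the total failure probability is at most $\sum_{i\ge0}(4e^{-u^2})^{2^i}\le Ce^{-u^2}$. Outside this event, summing along the chain gives
$$\sup_AF\le Cu\{\sqrt d\operatorname{rad}(A)+w(A)\}/\sqrt m.$$
Integrating the tail proves (3). ∎

### A.2 Bias in the observed trials

Fix $\epsilon\in(0,1]$ and $\psi^\circ\in\Psi$ with $R(\psi^\circ)\le R^*+\epsilon^2$. Fix $I$ and condition on its trial distributions. Let $e(\psi)=(e_t(\psi))_{t\in I}$. Let $\xi$ and $\xi'$ be the independent errors of the two half-samples, and put $\bar\xi=(\xi+\xi')/2$. Lemma 1 applies with $m\ge n/3$.

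The operator $Th=(\langle r_t,h\rangle)_{t\in I}$ has squared Hilbert–Schmidt norm at most $k\kappa$. Hence at most $n\kappa$ of its squared singular values exceed $k/n$. Let $B$ be the orthogonal projection onto the span of the corresponding left singular vectors and $e(\psi^\circ)$, and let $B^\perp$ be the complementary projection. Then
$$\operatorname{rank}B\le n\kappa+1,\qquad B^\perp e(\psi)=-B^\perp T(\psi-\psi^\circ),\qquad\|B^\perp T\|\le\sqrt{k/n}.$$
We bound three quantities.

1. Let $Z=\sup_\psi\|B\bar\xi(\psi)\|$. Applying (3) to the unit ball of the range of $B$ gives $EZ^2\le C(\kappa+d/n)$.

2. Let $\Omega_1=\sup_{\psi,\psi'}|\langle B^\perp e(\psi),\bar\xi(\psi')\rangle|$. The set $\{B^\perp e(\psi)\}$ contains zero and is a $\sqrt{k/n}$-Lipschitz image of $\Psi\subset L_2(\mu)$. Its radius is at most $\sqrt{k/n}$. By the Sudakov–Fernique inequality, its width is at most $2\sqrt{kd/n}$. Thus $E\Omega_1\le C\sqrt{kd}/n$.

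3. Let $\Omega_2=\sup_{\psi,\psi'}|\langle\xi(\psi),\xi'(\psi')\rangle|$. By Lemma 1, the random set $\{\xi'(\psi)\}$ has expected radius at most $C(\sqrt k+\sqrt d)/\sqrt n$ and expected width at most $C\sqrt{kd/n}$. Applying (3) conditionally on $\xi'$ gives $E\Omega_2\le C(\sqrt{kd}+d)/n$.

Put $\Omega=Z^2+2\Omega_1+\Omega_2$ and $\tilde e=e+B\bar\xi$. Expanding the inner products shows that, for all $\psi,\psi'\in\Psi$,
$$\Big|\tfrac12\langle\hat e(\psi),\hat e'(\psi')\rangle+\tfrac12\langle\hat e(\psi'),\hat e'(\psi)\rangle-\langle\tilde e(\psi),\tilde e(\psi')\rangle\Big|\le\Omega.\tag{4}$$
In particular $|kU_I(\psi)-\|\tilde e(\psi)\|^2|\le\Omega$. The definition of $\hat\psi_I$ now gives
$$\|e(\hat\psi_I)\|\le Z+\{(\|e(\psi^\circ)\|+Z)^2+2\Omega+k\tau\}^{1/2}.$$
Squaring,
$$\|e(\hat\psi_I)\|^2-\|e(\psi^\circ)\|^2\le4Z\|e(\psi^\circ)\|+5Z^2+4\Omega+2k\tau.$$
Let $\rho_\epsilon$ be $\rho(d)$ with $\sigma+\epsilon$ in place of $\sigma$. Take expectations, apply Cauchy–Schwarz, and use $k\ge K/5$ to obtain
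$$k^{-1}E\{\|e(\hat\psi_I)\|^2-\|e(\psi^\circ)\|^2\}\le C(\rho_\epsilon+\tau).\tag{5}$$

### A.3 Passage to a new trial

Write $h_I=\hat\psi_I-\psi^\circ$ and $\bar h=\bar\psi-\psi^\circ$, so that $\|h_I\|\le1$. Put
$$\Sigma=E(r_P\otimes r_P),\qquad q(h)=\langle h,\Sigma h\rangle,\qquad\eta=E\langle r_t,h_I\rangle^2\quad(t\in I).$$
By symmetry, $\eta$ does not depend on $t$ or $I$. The next lemma uses overlapping subsamples to avoid a logarithmic loss. This idea is due to Hanneke (2016) in classification; see also Larsen (2023).

**LEMMA 2:** $Eq(\bar h)\le16\eta+64\kappa/k$.

*Proof.* Let $L$ be the largest integer with $2^{L+1}-1\le k$, so that $2^L>k/4$. Choose three blocks of $2^i$ trials at each level $i=0,\dots,L$, and a common set of $k-2^{L+1}+1$ trials, all disjoint. This is possible because $3k\le K$. The common set together with one block from each level forms a set $I$.

Let $h^{(i)}$ be the average of $h_I$ over all choices at levels $0,\dots,i$, with the first block used at higher levels. Let $h^{(-1)}$ use the first block at every level, and put $s_i=Eq(h^{(i)})$. Then $h^{(i)}=(u_1+u_2+u_3)/3$, according to the block chosen at level $i$, and each $u_j$ has the law of $h^{(i-1)}$.

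Let $\hat\Sigma$ be the average of $r_t\otimes r_t$ over the second block at level $i$. This block is independent of $u_1$, so
$$E\|(\Sigma-\hat\Sigma)u_1\|^2\le\kappa s_{i-1}/2^i,\qquad E\langle u_1,\hat\Sigma u_1\rangle=s_{i-1}.$$
The block is contained in every set $I$ that contributes to $u_2$. Jensen's inequality therefore gives $E\langle u_2,\hat\Sigma u_2\rangle\le\eta$.

Put $b_i=\sqrt{\kappa/2^i}+\sqrt\eta$. Writing $\Sigma=(\Sigma-\hat\Sigma)+\hat\Sigma$ and applying Cauchy–Schwarz yields $E\langle u_1,\Sigma u_2\rangle\le b_i\sqrt{s_{i-1}}$. The same holds for the other pairs, so
$$s_i\le\tfrac13s_{i-1}+\tfrac23b_i\sqrt{s_{i-1}}.$$
Since $s_{-1}\le\kappa\le8b_{-1}^2$ and $b_{i-1}^2\le2b_i^2$, induction gives $s_i\le8b_i^2$. Finally, $\bar h$ is the average of $h^{(L)}$ over all permutations of the trials. Thus $Eq(\bar h)\le s_L\le8b_L^2$. ∎

Define the linear functional $g(h)=-2E\{e_P(\psi^\circ)\langle r_P,h\rangle\}$, and let $g_I$ be its empirical version on $I$. Then
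$$R(\psi^\circ+h)-R(\psi^\circ)=q(h)+g(h).$$
Since $\psi^\circ+\epsilon h_I\in\Psi$ and $q(h_I)\le4$, near-optimality of $\psi^\circ$ implies $g(h_I)\ge-5\epsilon$. The variance formula for a mean in Hilbert space gives
$$E|g_I(h_I)-g(h_I)|\le2\sqrt{\kappa R(\psi^\circ)/k}.$$
The left side of (5) equals $\eta+Eg_I(h_I)$. Hence $\eta+Eg(h_I)\le C(\rho_\epsilon+\tau)$, and so each of $\eta$ and $Eg(h_I)$ is at most $C(\rho_\epsilon+\tau)+5\epsilon$. Also $Eg(\bar h)=Eg(h_I)$. Applying Lemma 2 and letting $\epsilon\to0$ proves Theorem 1. ∎

*Computation.* Since $R$ is quadratic and $q(h_I-\bar h)\le\kappa$, using $K$ independent random sets $I$ adds at most $\kappa/K$ to the risk.

For a finite library, $U_I$ is a quadratic form in the weights. By (4), its symmetric matrix is entrywise within $\Omega/k$ of a positive semidefinite matrix. Following Datta and Zou (2017), replace it by a nearest positive semidefinite matrix in the entrywise maximum norm, and minimize over the simplex. The result minimizes $U_I$ to within $2\Omega/k$, so (5) still holds.

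## Appendix B. Proofs of Theorem 2 and Corollary 1

Put $f_j(\psi)=\psi(x_j)-\psi(x'_j)-c_j$. We use Assouad's method (Tsybakov, 2009). Take $v$ uniform on $\{-1,1\}^D$, and let $v^j$ be $v$ with coordinate $j$ reversed. Let $\mathrm{TV}_j$ be the total variation distance between the laws of the data under $v$ and $v^j$, averaged over $v$.

The function $f_j$ takes values in an interval of length two. Pairing $v$ with $v^j$ therefore gives, for any estimator,
$$E\{f_j(\hat\psi)-\gamma v_j\}^2\ge\gamma^2(1-\mathrm{TV}_j),\qquad E\{v_jf_j(\hat\psi)\}\le\mathrm{TV}_j.\tag{6}$$

In both constructions, $Y$ is Bernoulli and independent of $X$ within each arm. Its mean is $1/2$ under control and $1/2+\theta_P$ under treatment. Treatment moves mass only within pairs, so it does not change the distribution of $W$.

### B.1 Rare types of trial

A trial has type $j\in\{1,\dots,J\}$ with probability $\pi$ each. Otherwise its two arms have the same fixed distribution. In type $j$, the points $(x_j,x'_j)$ have probabilities $(1/2,1/2)$ under control and $((1+a)/2,(1-a)/2)$ under treatment. The trial also draws a sign $\zeta$ with mean $uv_j$, where $0<u\le1$, and has
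$$\theta_P=\tfrac a2(c_j+\gamma\zeta/u).$$
Overlap holds with constant $a^2J$ for the uniform measure on the $2J$ points, and
$$R(\psi)=\frac{\pi a^2}4\sum_{j\le J}\Big[\{f_j(\psi)-\gamma v_j\}^2+\gamma^2(u^{-2}-1)\Big].\tag{7}$$

Let $L=\max\{\kappa,\sigma\sqrt{\kappa K}\}$, and choose
$$J=\lceil L\rceil\le D,\qquad \pi=\frac{L}{2\kappa K},\qquad a^2=\frac{\kappa}{4J},\qquad u^2=\frac\kappa L.$$
These choices are admissible:

- If $L\ge1$, then $J\pi\le L^2/(\kappa K)\le1$. If $L<1$, then $J\pi\le1/(2\kappa K)\le1$.
- We have $|\theta_P|\le1/2$, because $a\le a/u\le1/2$.
- By (7), $R^*=0$ if $L=\kappa$. Otherwise $R^*\le L^2/(\kappa K)=\sigma^2$.

Reveal each trial's type and sign, which can only increase total variation. The Hellinger affinity between $v$ and $v^j$ for one trial is
$$1-\pi+\pi\sqrt{1-u^2}\ge1-\pi u^2=1-1/(2K).$$
For $K$ trials it is at least $1/2$. Since one minus the total variation is at least half the squared affinity, $1-\mathrm{TV}_j\ge1/8$. By (6) and (7),
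$$\mathcal M(K,n)\ge\frac{\gamma^2L}{256K}.\tag{8}$$
This argument does not involve $n$. Taking $\sigma=0$ and $\kappa=\min(D,K)$ proves the statement about overlap in Section 4.

### B.2 Weak effects of unknown sign

Let $\mu$ be uniform on all $2D$ points. Put $\phi_v(x_j)=v_j$, $\phi_v(x'_j)=-v_j$, and
$$\lambda_v=D^{-1}\sum_jv_j(c_j+\gamma v_j)\in[-1,1].$$
Each trial draws a fair sign $\zeta$. The distribution of $X$ is $\mu$ under control and has $\mu$-density $1+a\zeta\phi_v$ under treatment. Set $\theta_P=\zeta(a\lambda_v+b)/2$, where $0<a\le1/4$ and $0\le b\le\sigma/4$.

Overlap holds with constant $a^2$, and
$$R(\psi)=\tfrac14\Big[b+a\Big\{\gamma-D^{-1}\sum_jv_jf_j(\psi)\Big\}\Big]^2,\qquad R^*\le b^2/4.$$
If all $\mathrm{TV}_j\le\gamma/2$, then (6) and Jensen's inequality give
$$E\{R(\hat\psi)-R^*\}\ge a^2\gamma^2/16+ab\gamma/4.\tag{9}$$
We bound the Kullback–Leibler divergence $\mathrm{KL}$ between $v$ and $v^j$ in two ways.

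*First bound.* Reveal the signs. For a treated participant, the chi-squared divergence is at most $6a^2/D$ for $X$. It is at most $8a^2/D^2$ for $Y$, because $|\lambda_v-\lambda_{v^j}|\le2/D$. Controls contribute nothing, so $\mathrm{KL}\le14Na^2/D$.

Take $b=\sigma/4$ and $a^2=c_0\gamma^2D/N$ for a small constant $c_0$. By (1), $a^2\le\min(\kappa,1/16)$. Pinsker's inequality and (9) give
$$\mathcal M(K,n)\ge c\gamma^4\big(D/N+\sigma\sqrt{D/N}\big).\tag{10}$$

*Second bound.* Keep the signs hidden, and suppose $b=0$ and $na^2\le1$. Relative to $\mu$ and fair Bernoulli outcomes, one treated arm has density
$$p_v=E_\zeta\prod_{i=1}^n\{1+a\zeta\phi_v(X_i)\}\{1+a\zeta\lambda_v(2Y_i-1)\}.$$
The arithmetic–geometric mean inequality gives $p_v\ge(1-a^2)^n\ge e^{-2}$.

Expand the product over subsets of its $2n$ factors. Only subsets of even size survive the average over $\zeta$, and terms belonging to different subsets are orthogonal. The variables $\phi_v(X_i)$ and $\lambda_v(2Y_i-1)$ are bounded by one. Each changes by at most $2/\sqrt D$ in $L_2$ when $v$ becomes $v^j$, so a product of $s$ of them changes by at most $2s/\sqrt D$. Therefore
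$$\int\frac{(p_{v^j}-p_v)^2}{p_v}\le\frac{4e^2}D\sum_{s\ge2}\binom{2n}{s}s^2a^{2s}\le\frac{Cn^2a^4}{D},$$
and $\mathrm{KL}\le CKn^2a^4/D$.

If $D<K$, take $a^2=c_0\gamma^2\sqrt D/(n\sqrt K)$. Then $na^2\le1$, and this choice is admissible by (1). Pinsker's inequality and (9) give
$$\mathcal M(K,n)\ge c\gamma^4\sqrt D/(n\sqrt K).\tag{11}$$
If $D\ge K$, then (11) follows from (10). Together, (8), (10) and (11) prove Theorem 2. ∎

For Corollary 1, the upper bound is Theorem 1 with $\tau=1/K$. For the lower bound, apply Theorem 2 with $D=1$ and $\kappa'=\min(\kappa,1)$. Its conditions hold once $K\ge(\kappa')^{-2}$. Smaller $K$ are covered because $\mathcal M$ is nonincreasing in $K$. Minimizing $1/K+\sqrt K/N$ gives the design statement. ∎

## Appendix C. Proof of Theorem 3

Here $\hat e_t$ uses all participants of trial $t$. For fixed $\psi$ and a trial of level $j$, Hoeffding's inequality gives
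$$\Pr\{|\hat e_t(\psi)-e_t(\psi)|>a_j\mid P_t\}\le2e^{-n_ja_j^2/4}\le N^{-2}.\tag{12}$$
A fixed valid surrogate is thus retained with probability at least $1-1/N$, and then $\tilde\psi$ is a retained function. Since $R\le4$, events of probability $O(1/N)$ contribute only $O(1/N)$ to the risk.

Both parts use the following implication. Suppose that, for some $B\ge2$, $z\ge0$ and $\Lambda\ge1$,
$$\Pi\{|e_P(\tilde\psi)|>Ba_j+z\}\le\Lambda/K_j\quad\text{at every level }j.\tag{13}$$
Then
$$R(\tilde\psi)\le2z^2+CB^2\Lambda\log^3N/N.\tag{14}$$
To see this, let $j^*\le\ell$ be the last level and put $T=(|e_P(\tilde\psi)|-z)_+$. Since $T\le2\le Ba_1$,
$$\int T^2d\Pi\le B^2a_{j^*}^2+\sum_{j=2}^{j^*}B^2a_{j-1}^2\Lambda/K_j.$$
Both $a_{j^*}^2$ and $a_{j-1}^2/K_j$ are at most $C\log^2N/N$. This proves (14).

**Part (a).** Fix a smallest $\delta$-net. A net point $\psi'$ within $\delta$ of $\tilde\psi$ satisfies $|\hat e_t(\psi')|\le a_j+2\delta$ in every trial of level $j$.

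For a fixed net point $\psi'$, put $q_j=\Pi\{|e_P(\psi')|>2a_j+2\delta\}$. By (12), each trial of level $j$ violates the preceding inequality with probability at least $q_j/2$. All $K_j$ trials satisfy it with probability at most $e^{-K_jq_j/2}$.

Take a union bound over net points and levels. With probability at least $1-2/N$, (13) holds with
$$B=2,\qquad z=4\delta,\qquad\Lambda=2H(\delta)+4\log N.$$
Now (14) proves (a).

**Part (b).** Apply (2) to each trial with $u^2=2\log N$. With probability at least $1-1/N$, every retained function satisfies $|e_t(\psi)|\le Ba_j$ in all trials of level $j$, for all $j$, where $B=C\sqrt d\ge2$.

Fix $\epsilon>0$. We claim that on any $2K_j$ trials, the vectors $(e_t(\psi))_t$ have an $\epsilon$-cover in the maximum norm of size at most
$$\mathcal N=e^{H(\delta)}(4K_j+1)^{\kappa\delta^2/\epsilon^2}.$$
The proof is a perceptron argument, as in Zhang (2002). Write $\psi=\psi'+h$, with $\psi'$ in the net and $\|h\|\le\delta$. Start from $h'=0$. Whenever $|\langle r_t,h-h'\rangle|>\epsilon$, add $\pm\epsilon r_t/\kappa$ to $h'$, using the sign of that inner product. Each step reduces $\|h-h'\|^2$ by at least $\epsilon^2/\kappa$. There are thus at most $\kappa\delta^2/\epsilon^2$ steps, with $4K_j$ choices at each. This proves the claim.

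Let $\Lambda\ge8$. Consider the event that some $\psi\in\Psi$ has $|e_t(\psi)|\le Ba_j$ in all $K_j$ trials, while
$$\Pi\{|e_P(\psi)|>Ba_j+2\epsilon\}>\Lambda/K_j.$$
On this event, draw $K_j$ further trials. By Chebyshev's inequality, with probability at least $1/2$, at least $\Lambda/2$ of them have $|e_t(\psi)|>Ba_j+2\epsilon$. Some covering vector then exceeds $Ba_j+\epsilon$ in absolute value in at least $\Lambda/2$ new trials and in no original trial.

Randomly swap the original and new trials in pairs. For a given covering vector, this pattern has probability at most $2^{-\Lambda/2}$. The event therefore has probability at most $2\mathcal N2^{-\Lambda/2}$, which is at most $N^{-2}$ for
$$\Lambda=C\{H(\delta)+(1+\kappa\delta^2/\epsilon^2)\log N\}.$$
Hence (13) holds with $z=2\epsilon$, with probability at least $1-3/N$. Taking $\epsilon^2=\delta\sqrt{\kappa/N}$ in (14) proves (b). ∎

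## Appendix D. Proof of Theorem 4

Use the construction of Appendix B.1 with $J=D$, $\pi=1/D$, $u=1$ and
$$a^2=\min\{1/16,\ \kappa/D,\ c_0D/(N\gamma^2)\}.$$
Then $\psi_v$ is valid, overlap holds, and $|\theta_P|\le1/8$. Reveal the types of all trials, and let $N_j$ count the enrollment steps in trials of type $j$.

Reversing $v_j$ changes only the treated outcome mean in those trials, and changes it by $a\gamma$. The chain rule bounds the divergence between $v$ and $v^j$ by $Ca^2\gamma^2E_vN_j$. Since $\sum_jN_j\le N$, the inequalities of Pinsker and Jensen give
$$D^{-1}\sum_j\mathrm{TV}_j\le\sqrt{Ca^2\gamma^2N/D}\le1/2$$
for small $c_0$. By (6) and (7), the average risk is at least $a^2\gamma^2/8$. ∎
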